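\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ques}{Question}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Z}{\mathbb{Z}}

\title{Edge-dominance games are universal at girth five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an edge-dominance game, two players walk simultaneously on an oriented graph, and a player scores by standing at a parent of the opponent's vertex. Arthaud, Orzech and Rinard proved that on strongly connected graphs of undirected girth at least $6$, a player has positive value only when starting at such a parent. We show that at girth $5$ the game becomes universal. Every finite concurrent reachability game with deterministic transitions is simulated exactly by a strongly connected graph of girth $5$ and polynomial size: for every discount factor $\delta$, its values at discount $\delta^6$ appear, up to a common positive factor, as values of positions in the graph. Deciding whether a position is winning for a given rational $\delta$ is polynomial-time equivalent to the exact threshold problem for Shapley's discounted stochastic games, and it is PosSLP-hard for every fixed $\delta$. We also determine how the winner can depend on $\delta$. The pairs of sets on which a position is winning and losing are exactly the pairs of disjoint finite unions of open intervals with algebraic endpoints. Finally, the hardness results extend to deciding whether both players can remain at a given position in equilibrium.
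\end{abstract}

\section{Introduction}
Place two players on the vertices of a finite oriented graph. In every round, each of them stays or crosses one edge, in either direction, without seeing the other's current move. After every round the game continues with probability $\delta\in(0,1)$. When it stops, a player who stands at a parent of the opponent's vertex receives one unit from the opponent. This is the \emph{edge-dominance game} of Arthaud, Orzech and Rinard~\cite{AOR}. It models competition in which positions, such as locations on a terrain or designs of a product, change gradually and only nearby positions interact.

The basic question is which positions are \emph{winning}, that is, have strictly positive value. It is answered in~\cite{AOR} for graphs without certain short cycles. In a strongly connected graph of undirected girth at least $6$, a player wins exactly when they start at a parent of the opponent~\cite[Theorem~4.1]{AOR}. If triangles and four ``unbalanced'' cycles of length $4$ and $5$ are excluded, the winner is read off the block-cut tree~\cite[Theorem~5.5]{AOR}. Both criteria are easy to test, and neither involves $\delta$.

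One may hope for such a criterion in every graph, because these are very special stochastic games. The players are symmetric, there are no chance moves, each player controls only their own position, every move can be undone, and a single relation defines both the moves and the payoffs. We show that, as soon as $5$-cycles are allowed, none of this structure makes the winner easier to determine than in an arbitrary discounted zero-sum stochastic game.

\subsection{Results and techniques}
\paragraph{Main result}
In a \emph{reachability game}, two players simultaneously choose actions that determine the next of finitely many states, and the first player wants to reach a goal state quickly. Let $v_s(\lambda)$ be the value of state $s$ at discount factor $\lambda$.

\begin{thm}[Informal version of Theorem~\ref{thm:main}]
Every reachability game can be turned, in polynomial time, into a strongly connected oriented graph of girth $5$ with the following properties for all $\delta\in(0,1)$. Each state $s$ has a position whose value is $v_s(\delta^6)$ times a positive factor independent of $s$. For two states $s_0,s_1$ chosen in advance, one more position has a value with the sign of $v_{s_0}(\delta^6)-v_{s_1}(\delta^6)$.
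\end{thm}

By the results of~\cite{AOR} just quoted, the girth cannot be raised to $6$.

\paragraph{Dependence on the discount factor}
The main result yields a complete description of how the patience of the players can affect the winner.

\begin{thm}\label{thm:signs}
For disjoint sets $U_+,U_-\subseteq(0,1)$, the following are equivalent.
\begin{enumerate}
\item Some position in some finite oriented graph has positive value exactly for $\delta\in U_+$ and negative value exactly for $\delta\in U_-$.
\item There is such a position in a strongly connected graph of girth $5$.
\item Both sets are finite unions of open intervals with algebraic endpoints.
\end{enumerate}
\end{thm}

On graphs with $n$ vertices, the winner of one position can change $2^{n^{\Omega(1)}}$ times as $\delta$ grows, and it can change at a discount factor doubly exponentially close to $1$ (Corollary~\ref{cor:osc}).

\paragraph{Computational aspects}
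The problem \textsc{Winner} asks, given a graph, a position and a rational $\delta$, whether the position is winning. The problem \textsc{Shapley} asks whether the value of a state in a finite discounted zero-sum stochastic game~\cite{Sha} exceeds a threshold. In both problems all numbers are rational and written in binary. The problem \textsc{PosSLP} asks whether an integer given by a circuit over $1,+,-,\times$ is positive~\cite{ABKM}. It is not known to be in NP.

\begin{thm}\label{thm:complexity}
\textsc{Winner} and \textsc{Shapley} are equivalent under polynomial-time many-one reductions. For each fixed $\delta\in(0,1)$, deciding whether a position is winning is \textsc{PosSLP}-hard. Both statements remain true on strongly connected graphs of girth $5$.
\end{thm}

In particular, a characterization of winning positions at girth $5$ by efficiently checkable certificates would put both \textsc{Shapley} and \textsc{PosSLP} in NP.

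\paragraph{Static equilibria}
Equilibria in pure strategies can be computed efficiently~\cite[Proposition~8.1]{AOR}. The picture changes if players may randomize after a deviation. Deciding that no equilibrium keeps both players at a given position is at least as hard as \textsc{Shapley}, and such an equilibrium may exist for just one irrational discount factor (Corollary~\ref{cor:static}).

\paragraph{Techniques}
Each player walks on a private copy of the simulated game, and threats keep the two walks synchronized. If the second player strays, the first can corner them and gain more than the simulation is worth. If the first player strays, the second escapes and concedes nothing. Straying therefore never helps, and the simulation is exact.

The difficulty is that every threat uses an edge, and this edge gives the threatened player a new move, which needs a threat of its own. We end this regress with \emph{sheltered} vertices, at which a player is safe whatever the rest of the graph looks like, and with a hierarchy of \emph{guards} of bounded depth. A second difficulty is that a value of uncertain sign requires both players to be at risk. For this we arrange six vertices in a cycle of threats, which produces a weighted game of rock-paper-scissors.

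\paragraph{Roadmap}
Section~\ref{sec:prelim} fixes notation and introduces sheltered vertices. Section~\ref{sec:construction} builds the graph, and Section~\ref{sec:threats} analyzes its threats and escapes. Section~\ref{sec:main} proves the main theorem and its variant for static equilibria. Sections~\ref{sec:discount} and~\ref{sec:comp} prove Theorems~\ref{thm:signs} and~\ref{thm:complexity}. Two combinatorial checks and one reduction are in the appendices.

\subsection{Related work}
\paragraph{Pursuit-evasion games}
The closest work is~\cite{AOR}, which also gives examples of girth $5$ that lack various kinds of equilibria. Cops and robbers with simultaneous moves is studied in~\cite{KK}. Hardness proofs for cops and robbers~\cite{GR,Mam,Kin} enforce a simulation by offering a capture to one side and an escape to the other, and we borrow this general plan. Those games are turn-based and have an unbounded number of cops. Here there are two tokens, and numerical values have to be preserved.

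\paragraph{Stochastic games}
Reachability games are special cases of Everett's recursive games~\cite{Eve}; see also~\cite{AHK}. Comparing their values with a threshold was shown to be hard for the sum-of-square-roots problem by Etessami and Yannakakis~\cite{EY}, and \textsc{PosSLP}-hard by Asadi and Chatterjee~\cite{AC}, even with deterministic transitions. Our Lemma~\ref{lmm:circuit} is a version of the latter result in which the circuit may also read the discount factor, and we prove it directly. Values of stochastic games can be approximated in polynomial time~\cite{ACIT}, so our lower bounds concern the exact sign of the value.

Games in which each player controls one coordinate of the state are known as product games. Their long-run values are studied in~\cite{FSV,Gar}. Their payoffs can be chosen independently of their moves, which is the freedom that edge-dominance games lack.

\paragraph{Universality}
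Theorem~\ref{thm:signs} is in the spirit of Datta's universality theorem for Nash equilibria~\cite{Dat}, and of the realization of all real algebraic numbers as values of absorbing recursive games~\cite{AC2}.

\section{Preliminaries}\label{sec:prelim}
All graphs are finite and oriented, so they have no loops and at most one edge between two vertices. If $u\to v$, then $u$ is a \textbf{parent} of $v$ and $v$ is a \textbf{child} of $u$. Adjacency, distance, cycles and girth refer to the underlying undirected graph. The set $N[u]$ consists of $u$ and its neighbors. We say that $u$ \textbf{covers} $w$ if $N[u]$ contains a parent of $w$.

At position $(u,v)$, player $x$ is at $u$ and player $y$ is at $v$. Let $r(u,v)$ be $1$ if $u\to v$, $-1$ if $v\to u$, and $0$ otherwise. Player $x$ maximizes, and player $y$ minimizes, the expectation of $(1-\delta)\sum_{t\ge0}\delta^t r(x_t,y_t)$. We write $\Val_\delta(u,v)$ for the value and work with $W=\Val_\delta/(1-\delta)$. By Shapley's theorem~\cite{Sha}, $W$ is the unique solution of
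\begin{equation}\label{eq:shapley}
W(u,v)=r(u,v)+\delta\,\val\bigl(W(u',v')\bigr)_{u'\in N[u],\,v'\in N[v]},
\end{equation}
where $\val$ is the value of a matrix game in which the row player maximizes. Playing optimally in these matrix games is optimal in the whole game. By symmetry $W(u,v)=-W(v,u)$. Letting $y$ move to a fixed $w\in N[v]$ gives
\begin{equation}\label{eq:step}
W(u,v)\le r(u,v)+\delta\max_{u'\in N[u]}W(u',w).
\end{equation}

\begin{defi}
A \textbf{reachability game} $\Gamma$ consists of a finite set $S$ of states, a goal $\top\in S$, and for every $s\ne\top$ a nonempty matrix $(\tau(s,i,j))_{i,j}$ of successor states. For $\lambda\in(0,1)$, its values $v_s(\lambda)\in[0,1]$ are the unique solution of
\begin{equation}\label{eq:reach}
v_\top=1,\qquad v_s=\lambda\,\val\bigl(v_{\tau(s,i,j)}\bigr)_{i,j}\quad(s\ne\top).
\end{equation}
\end{defi}

The right-hand side of~\eqref{eq:reach} is a monotone contraction. Hence any vector that satisfies~\eqref{eq:reach} with $\le$ in place of $=$ is at most $v(\lambda)$.

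\subsection{Sheltered vertices}
Fix a connected $4$-regular graph $K$ of girth at least $14$; regular graphs of every degree and girth at least $3$ exist by~\cite{ES}. Orient $K$ along an Euler tour, so that it is strongly connected and every vertex has two parents. Choose two terminals at distance $7$, for instance on a shortest cycle.

Let $H$ be an oriented graph and let $Z=\{z_1,\dots,z_m\}$ be a set of at least two of its vertices. To \emph{shelter} $Z$, add a fresh copy of $K$ for each $i<m$, with its terminals identified with $z_i$ and $z_{i+1}$. The new vertices are called \textbf{padding}. The padding vertices and the vertices of $Z$ are \textbf{sheltered}.

\begin{lmm}\label{lmm:shelter}
The resulting graph has the following properties for every $\delta$.
\begin{enumerate}
\item[(a)] Every cycle of length at most $6$ lies in $H$. A padding vertex has at most one neighbor in $H$. The sheltered vertices induce a strongly connected graph.
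\item[(b)] If $v$ is sheltered, then $W(u,v)\le r(u,v)$ and $W(v,u)\ge r(v,u)$ for all $u$.
\item[(c)] If $v$ has a sheltered neighbor that $u$ does not cover, then $W(u,v)\le r(u,v)$.
\end{enumerate}
\end{lmm}
\begin{proof}
A cycle through an edge of a copy of $K$ either stays in that copy or contains a path of that copy between its terminals. This gives the first claim of (a), and the other two are immediate.

For (b), let $v$ be sheltered and let $u\ne v$. Take two parents $w,w'$ of $v$ in a copy of $K$. Suppose that $u$ covers both, through parents $z,z'\in N[u]$. Since $v$ is a child of $w$ and $w'$, the walk $w,z,u,z',w'$ avoids $v$. It therefore yields a cycle of length at most $6$ through the edge $w\to v$, contrary to (a). So $u$ fails to cover some sheltered neighbor of $v$.

Let $\mu$ be the maximum of $W(u,v)-r(u,v)$ over all $u$ and all sheltered $v$. The difference is $0$ for $u=v$, and by~\eqref{eq:step} it is at most $\delta\mu$ for $u\ne v$. Hence $\mu=0$. This proves (b), and (c) follows from (b) and~\eqref{eq:step}.
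\end{proof}

\section{The construction}\label{sec:construction}
Fix a reachability game $\Gamma$ and two of its states $s_0,s_1$. We first extend $\Gamma$ so that its goal is worth very little. For an integer $\nu\ge2$ chosen below, put $\top_0=\top$ and add states $\top_1,\dots,\top_\nu$ and $\bot$. The only successor of $\bot$ is $\bot$. For $\ell<\nu$, the successor matrix of $\top_\ell$ is
\[
\begin{pmatrix}\top_{\ell+1}&\bot\\ \bot&\top_{\ell+1}\end{pmatrix}.
\]
The last state $\omega=\top_\nu$ has no successors.

\subsection{The skeleton}
For every state $s$ of the extended game take vertices $a_s$ and $b_s$. For every row $i$ and column $j$ of its matrix take vertices $a_{s,i}$ and $b_{s,j}$, with edges $a_{s,i}\to a_s$ and $b_{s,j}\to b_s$.

Take also two \textbf{hubs} $p,q$ and six vertices $c_k$, $k\in\Z_6$. Write $h_k=p$ for even $k$ and $h_k=q$ for odd $k$, and add the edges $c_k\to h_k$. Let $O=\{p,q,c_0,\dots,c_5\}$.

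These vertices are joined by \textbf{corridors}. There is one corridor $e=(s,i,j)$ for every matrix entry and one corridor $e=k$ for every $k\in\Z_6$. Corridor $e$ consists of two paths
\[
a_e^6\to a_e^5\to\dots\to a_e^1,\qquad b_e^6\to b_e^5\to\dots\to b_e^1,
\]
with new inner vertices and with the following ends:
\[
\begin{array}{lll}
e=(s,i,j):&(a_e^1,b_e^1)=(a_{s,i},b_{s,j}),&(a_e^6,b_e^6)=(a_{\tau(s,i,j)},b_{\tau(s,i,j)}),\\[3pt]
e=k:&(a_k^1,b_k^1)=(c_k,c_{k+1}),&(a_k^6,b_k^6)=(a_{s_{k\bmod2}},b_{s_{k\bmod2}}).
\end{array}
\]
Play will run against the direction of these edges.

Let $Y$ consist of $O$ and all vertices named with the letter $b$, and let $X$ consist of the remaining vertices. Write $N_Y[b]$ and $N_Y^2[b]$ for the balls of radius $1$ and $2$ in the graph induced by $Y$. Here and below, notation for a vertex extends to sets by taking unions. For example,
\[
N_Y[c_k]=\{c_k,h_k,b_{k-1}^2\},\qquad N_Y[h_{k+1}]=\{h_{k+1},c_{k+1},c_{k+3},c_{k+5}\},
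\]
and so
\begin{equation}\label{eq:disjoint}
N_Y[c_k]\cap N_Y[h_{k+1}]=\emptyset .
\end{equation}

\begin{defi}
The \textbf{legal positions} are the pairs $(a_s,b_s)$ and the pairs $(a_e^\ell,b_e^\ell)$ with $1\le\ell\le5$, except for the six pairs $(c_k,c_{k+1})$. The \textbf{legal moves} at $(a_s,b_s)$ are the vertices $a_{s,i}$ for $x$ and the vertices $b_{s,j}$ for $y$. At $(a_e^\ell,b_e^\ell)$ they are $a_e^{\ell+1}$ for $x$ and $b_e^{\ell+1}$ for $y$.
\end{defi}

Legal positions lie in $X\times(Y\setminus O)$, legal moves lead to legal positions, and staying is never legal.

For $a'\in X$ we define the set $P(a')\subseteq Y$ of vertices that $a'$ will punish. Whenever $a'$ is a legal move at a legal position $(a,b)$, put in $P(a')$ all vertices of $N_Y[b]$ that are not legal moves there. In addition, put $b_\omega$ in $P(a_\omega)$, and put all of $N_Y^2[h_{k+1}]$ in $P(a_k^3)$. Thus
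\[
P(a_k^2)=\emptyset,\qquad P(a_k^3)=N_Y^2[h_{k+1}].
\]
Finally let $R(a)=N_Y[P(a)]$. The next lemma says that legal moves of $y$ stay clear of the punishments available to a straying $x$. Its proof is in Appendix~\ref{app:construction}.

\begin{lmm}\label{lmm:separation}
Let $(a,b)$ be a legal position, let $b'\ne b_\omega$ be a legal move of $y$, and suppose that $u\in X\cap N[a]$ is not a legal move of $x$. Then $b'\notin R(u)$, and $b'\notin P(u')$ for all $u'\in X\cap N[u]$.
\end{lmm}

\subsection{The guards}
A \textbf{link} from $u$ to $w$ is a path $u\to z\to w$ with a new midpoint $z$. It makes $u$ cover $w$. A player who covers all of $N[b]$ can score against an opponent at $b$ by guessing their move, and this is the source of all threats.

For $b\in Y$, let $L(b)$ be the set of midpoints of links that start or end at $b$. The other end of such a link is the \textbf{far end} of its midpoint. We add links in four steps.

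\begin{description}
\item[Step 1.] For all $a\in X$ and $b\in R(a)$, add a vertex $\rho_{a,b}$, the edge $a\to\rho_{a,b}$, and a link from $\rho_{a,b}$ to every vertex of $N_Y[b]$. We call $\rho_{a,b}$ an \textbf{agent} of $b$, owned by $a$. For every $b\in Y$, add a vertex $o_b$ and a link from $b$ to $o_b$, with midpoint $d_b$. For every $k$, add a link from $c_k$ to $a_{k+1}^2$, with midpoint $m_k$.
\item[Step 2.] Equip both hubs. To \emph{equip} $b\in Y$, do the following for every $m\in L(b)$. Give $m$ two new parents, called its \textbf{exits}, and add a link to $m$ from every agent of $b$ that is not adjacent to $m$.
\item[Step 3.] For every $k$, add a link from $c_k$ to every vertex other than $h_{k+1}$ that is adjacent to a vertex of $L(h_{k+1})$.
\item[Step 4.] Equip all other vertices of $Y$.
\end{description}

No vertex joins $L(b)$ after $b$ has been equipped. Let $L=L(Y)$, and call the vertices of $Y\cup L$ \textbf{exposed}. Certain vertices are now declared \textbf{guards}. Each has a rank and a set of exposed \textbf{targets}.

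\begin{center}
\begin{tabular}{cll}
Rank&Guard&Targets\\ \hline
1&an agent $\rho$ of $b$&$b$ and the vertices of $L(b)$ not adjacent to $\rho$\\
2&$a\in X$ other than the $a_k^2$&$P(a)\cup L(P(a))$\\
3&$a_k^2$&$N_Y[h_{k+1}]\cup L(h_{k+1})\cup L(c_{k+1})$\\
4&$c_k$&$\{h_{k+1}\}\cup L(h_{k+1})$
\end{tabular}
\end{center}

\begin{description}
\item[Step 5.] Go through all pairs $(g,w)$ in which $g$ is a guard of rank at most $3$ and $w$ is a non-exposed neighbor of a target of $g$. If $g$ does not yet cover $w$, add a new common parent of $g$ and $w$, called a \textbf{joint}.
\end{description}

Call the result $H$. The graph $G$ is obtained from $H$ by sheltering all non-exposed vertices. Its number of vertices $n$ is polynomial in $\nu$ and the size of $\Gamma$. We take the least $\nu\ge2$ for which
\begin{equation}\label{eq:nu}
2^{\nu-1}\ge12n^5 .
\end{equation}
Then $\nu$ is logarithmic in the size of $\Gamma$, and $G$ is computed in polynomial time. It does not depend on $\delta$.

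For $b\in Y$, let $C(b)$ consist of the agents of $b$, the vertex $o_b$, and the vertices added when $b$ was equipped. These sets are pairwise disjoint and sheltered. Step~5 and the padding add no edges at exposed vertices, so the following facts can be read off Steps 1--4.
\begin{enumerate}
\item[(F1)] The neighbors of $m\in L(b)$ are $b$, the far end of $m$, and parents of $m$ added when $b$ was equipped. The far end lies in $C(N_Y[b])$, except that for $b=c_k$ it may also be $a_{k+1}^2$ or lie in $C(N_Y[h_{k+1}])$. In particular, $b$ is the only exposed neighbor of $m$.
\item[(F2)] The only edges between $X$ and exposed vertices are $a_k^2\to c_k$ and $m_{k-1}\to a_k^2$. The former are the only edges between $Y$ and sheltered vertices. Apart from joints and padding, the parents of $a_k^2$ are $a_k^3$ and $m_{k-1}$.
\item[(F3)] A vertex added when $b$ was equipped has exactly one child in $H$, which lies in $L(b)$. It has other exposed neighbors only if $b$ is a hub. These are midpoints from Step~3, in sets $L(c_k)$ with $h_{k+1}=b$.
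\item[(F4)] No guard is equal or adjacent to one of its targets.
\end{enumerate}

The following lemma is also proved in Appendix~\ref{app:construction}.

\begin{lmm}\label{lmm:girth}
The graph $G$ is strongly connected and has girth $5$.
\end{lmm}

\section{Threats and escapes}\label{sec:threats}
Fix $\delta\in(0,1)$. Every vertex of $G$ is within distance $2$ of a sheltered vertex. By Lemma~\ref{lmm:shelter}(b) and two applications of~\eqref{eq:step}, we have $|W|\le3$ everywhere. We first show that a player in $L$ has only guards to fear.

\begin{lmm}\label{lmm:exit}
Let $m\in L$. Then $W(u,m)\le r(u,m)$ unless $u$ is a guard with a target adjacent to an exit of $m$. In particular, the inequality holds if $m$ is not a target of $u$ and either $u$ is exposed or $m\notin L(p)\cup L(q)$.
\end{lmm}
\begin{proof}
By Lemma~\ref{lmm:shelter}(c), we may assume that $u\ne m$ and that $u$ covers both exits $w,w'$ of $m$, through parents $z,z'\in N[u]$. The walk $w,z,u,z',w'$ avoids $m$ and contains a path from $w$ to $w'$ of length at most $4$. This path closes a cycle with $m$, so it lies in $H$ by Lemma~\ref{lmm:shelter}(a), and it has length at least $3$ by Lemma~\ref{lmm:girth}.

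In $H$, the neighbors of $w$ and $w'$ other than $m$ are joints and midpoints from Step~3, and no two such vertices are adjacent. Hence the path has length $4$ and is the whole walk. If $z$ or $z'$ is a joint, then it was added for the pair $(u,w)$ or $(u,w')$, since an exit is not a guard. Thus $u$ is as claimed. Otherwise $z\in L(c_k)$ and $z'$ both come from Step~3. By (F1) and (F3), the neighbors of $z$ other than $w$ and $c_k$ have no second neighbor in $L$. So $u=c_k$, and $w$ is adjacent to a vertex of $L(h_{k+1})$, which is a target of $c_k$.

The last statement follows from (F3), because an exposed guard has no target in any set $L(c_k)$.
\end{proof}

Next we show that every guard has a definite advantage over its targets. Put $\kappa=\delta^4/(4n^5)$.

\begin{lmm}\label{lmm:guard}
If $t$ is a target of the guard $g$, then $W(g,t)\ge\kappa$.
\end{lmm}
\begin{proof}
We prove $W(g,t)\ge\delta^j/(4n^{j+1})$ by induction on the rank $j$. By (F4), $r(g,t)=0$. Consider the matrix in~\eqref{eq:shapley}, with rows $N[g]$ and columns $N[t]$. No column is a joint or a padding vertex.

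Suppose that a row $u$ is a parent of some column. Then $r(u,w)\ge0$ for every column $w$. Indeed $u\ne t$ by (F4), and two neighbors of $u$ in $N[t]$ would give a cycle of length $3$ or $4$. If such a row is sheltered, Lemma~\ref{lmm:shelter}(b) shows that its entries are nonnegative and that its entry at its child is at least $1$.

For $j\le3$, Step~5 gives every sheltered column a parent among the rows. This parent is sheltered, because an exposed neighbor of $g$ has no sheltered child other than $g$. Choose one such row for each sheltered column.

\emph{Rank 1.} Let $g$ be an agent of $b$. The exposed columns lie in $N_Y[b]\cup L(b)$. A column in $L(b)$ is a child of $g$ or of the sheltered midpoint of a link from $g$, and we choose that row. For a column $b'\in N_Y[b]$ we choose the midpoint $u\in L(b')$ of the link from $g$ to $b'$.

This last row is exposed, but it is not a target of an exposed column. Otherwise $b'=h_{k+1}$ and $c_k\in N_Y[b]$ for some $k$, which contradicts~\eqref{eq:disjoint}. By Lemma~\ref{lmm:exit}, $W(u,w)\ge r(u,w)$ for every exposed column $w$.

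Give weight $1/n$ to each chosen sheltered row and weight $1/(4n^2)$ to each chosen exposed row. The total weight is at most $1$. The weighted sum is at least $1/(4n^2)$ in every exposed column, and at least $1/n-3n/(4n^2)=1/(4n)$ in every sheltered column. Hence $W(g,t)\ge\delta/(4n^2)$.

For ranks $2$, $3$ and $4$ we choose rows with nonnegative entries, such that every column is a child of a chosen row or a target of a chosen guard of rank $j-1$. The uniform mixture of these rows loses a factor of at most $n$, which completes the induction.

\emph{Rank 2.} Here $t\in\{b\}\cup L(b)$ for some $b\in P(g)$. Every exposed column is a target or a child of one of the agents $\rho_{g,b'}$ with $b'\in N_Y[b]$. Choose these agents. By Lemma~\ref{lmm:shelter}(b), it suffices to check that no column is a parent of one of them. Their parents are $g$, joints, padding vertices and midpoints from Step~3. A midpoint from Step~3 is a column only if it lies in $L(b)$ and $b=c_k$. Its child then lies in $C(N_Y[h_{k+1}])$, so by~\eqref{eq:disjoint} it is not one of these agents.

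\emph{Rank 3.} For $g=a_k^2$, the exposed columns lie in $N_Y^2[h_{k+1}]\cup L(N_Y[h_{k+1}])$ and are all targets of $a_k^3$. Choose this row. It is sheltered, and none of its parents is a column, by (F2).

\emph{Rank 4.} For $g=c_k$, the exposed columns lie in $N_Y[h_{k+1}]\cup L(h_{k+1})$ and are all targets of $a_k^2$. This row is sheltered, and none of its parents is a column. The sheltered columns lie in $C(N_Y[h_{k+1}])$, and Step~3 gives each of them a parent $u\in L(c_k)$. Choose these rows too. No column has a target in $L(c_k)$, so Lemma~\ref{lmm:exit} gives $W(u,w)\ge r(u,w)$ for every column $w$, as required.
\end{proof}

Finally, player $x$ gains nothing by straying.

\begin{lmm}\label{lmm:escape}
\begin{enumerate}
\item[(a)] Let $(a,b)$ be a legal position, let $b'\ne b_\omega$ be a legal move of $y$, and suppose that $u\in N[a]$ is not a legal move of $x$. Then $W(u,b')\le0$.
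\item[(b)] If $u\in N[c_k]\setminus\{a_k^2\}$, then $W(u,b_k^2)\le0$.
\end{enumerate}
\end{lmm}
\begin{proof}
For $b'\in Y\setminus O$ put
\[
D(b')=\{b'\}\cup C(b')\cup\{a'\in X: b'\in P(a')\}.
\]
This set contains all parents of $d_{b'}$ and all guards that have $d_{b'}$ as a target. If $N[u]$ misses $D(b')$, then $r(u,b')=0$, and Lemma~\ref{lmm:exit} gives $W(u',d_{b'})\le0$ for all $u'\in N[u]$. Then $W(u,b')\le0$ by~\eqref{eq:step}. It remains to check that $N[u]$ misses $D(b')$. Note that $D(b')$ contains no joint, no padding vertex, no $a_j^2$, and no vertex of $O\cup L\cup C(O)$.

(a) Applying Lemma~\ref{lmm:separation} to the illegal move $a$ gives $b'\notin R(a)$. So $D(b')$ also misses $\{a\}\cup C(R(a))$. There are five cases.
\begin{itemize}
\item If $u\in X$, the only vertices of $N[u]$ that could be in $D(b')$ lie in $X\cap N[u]$ or in $C(R(u))$. Lemma~\ref{lmm:separation} excludes both.
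\item If $u$ is an agent owned by $a$, then $N[u]$ consists of $a$, vertices of $C(R(a))\cup L$, joints and padding.
\item If $u$ is a padding vertex, its only neighbor in $H$ is $a$.
\item If $a=a_k^2$ and $u=m_{k-1}$, then $N[u]\subseteq\{u,a,c_{k-1}\}\cup C(c_{k-1})$.
\item If $u$ is a joint, let $w$ be its other child in $H$. We need $w\notin D(b')$. Suppose first that $a$ is not one of the $a_k^2$. By (F2), $a$ is the guard of the pair. By (F1) and (F2), $w$ lies in $C(R(a)\cup O)$ or is some $a_j^2$. Suppose next that $a=a_k^2$, so that $b'=b_k^3\notin N_Y[O]$. Either $w$ is adjacent to a target of $a$, or $w$ is a guard with target $c_k$ or $m_{k-1}$. In both cases $w$ lies in $C(N_Y[O])$ or is some $a_j^2$ or $a_j^3$. Since $P(a_j^3)\subseteq N_Y[O]$, we get $w\notin D(b')$.
\end{itemize}

(b) Here $u\in N_Y[c_k]\cup L(c_k)$, so
\[
N[u]\subseteq N_Y^2[c_k]\cup L\cup C(N_Y[c_k]\cup O)\cup\{a_k^2,a_{k+1}^2\}.
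\]
This set misses $D(b_k^2)$ because $b_k^2\notin N_Y^2[c_k]\cup O$.
\end{proof}

\section{Universality at girth $5$}\label{sec:main}
We can now prove the main result.

\begin{thm}\label{thm:main}
Given a reachability game $\Gamma$ and two of its states $s_0,s_1$, one can construct in polynomial time a strongly connected oriented graph of girth $5$, with vertices $p,q$ and $a_s,b_s$ for $s\in S$, such that the following hold for every $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is $\eta(\delta)>0$ such that $\Val_\delta(a_s,b_s)=\eta(\delta)\,v_s(\delta^6)$ for all $s\in S$.
\item[(b)] $\sgn\Val_\delta(p,q)=\sgn\bigl(v_{s_0}(\delta^6)-v_{s_1}(\delta^6)\bigr)$.
\end{enumerate}
\end{thm}
\begin{proof}
We use the graph $G$ of Section~\ref{sec:construction}.

\paragraph{Legal positions}
Vertices of $X$ are sheltered, so $W\ge0$ at all legal positions. Let $(a,b)\ne(a_\omega,b_\omega)$ be legal, and let $M$ be the submatrix in~\eqref{eq:shapley} formed by the legal moves. Every illegal move of $y$ lies in $N_Y[b]\cup L(b)$ and is a target of every legal move of $x$. If $x$ plays optimally in $M$, Lemma~\ref{lmm:guard} gives
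\begin{equation}\label{eq:lower}
W(a,b)\ge\delta\min\{\val M,\kappa\}.
\end{equation}
If $y$ plays optimally in $M$, Lemma~\ref{lmm:escape}(a) gives
\begin{equation}\label{eq:upper}
W(a,b)\le\delta\val M\qquad\text{unless $b_\omega$ is a legal move.}
\end{equation}

Write $w_s=W(a_s,b_s)$. If $s\neq\omega$ and $\omega$ is not a successor of $s$, then six applications of~\eqref{eq:upper} yield
\begin{equation}\label{eq:six}
w_s\le\delta^6\val\bigl(w_{\tau(s,i,j)}\bigr)_{i,j}.
\end{equation}
Thus $w_\bot=0$, and $w_{\top_\ell}\le\delta^6w_{\top_{\ell+1}}/2$ for $\ell\le\nu-2$. Since $W\le3$, condition~\eqref{eq:nu} gives
\[
w_\top\le3(\delta^6/2)^{\nu-1}\le\kappa .
\]
On the other hand $w_\omega\ge\kappa$, since $b_\omega$ is a target of $a_\omega$. A nonnegative square matrix with positive diagonal has positive value, so repeated use of~\eqref{eq:lower} shows that $w_\top>0$.

By~\eqref{eq:six}, the vector $(w_s/w_\top)_{s\in S}$ is at most $v(\delta^6)$. In particular $w_s\le\kappa$ for all $s\in S$. By~\eqref{eq:upper}, $W\le\kappa$ at all legal positions of corridors that lead to a state of $S$. The bounds~\eqref{eq:lower} and~\eqref{eq:upper} therefore agree along these corridors and at $(a_s,b_s)$ for $s\in S\setminus\{\top\}$. So~\eqref{eq:six} is an equality for these states, and uniqueness in~\eqref{eq:reach} gives $w_s=w_\top v_s(\delta^6)$. This proves (a), with $\eta(\delta)=(1-\delta)w_\top$. It also shows that
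\[
\alpha_k:=W(a_k^2,b_k^2)=\delta^4w_\top\,v_{s_{k\bmod2}}(\delta^6)\in[0,\kappa].
\]

\paragraph{The cycle of threats}
We claim that
\begin{equation}\label{eq:ring}
W(c_k,c_{k+1})=\frac{\delta\alpha_k}{1+\alpha_k}=:A_k,\qquad W(c_k,c_{k+3})=0 .
\end{equation}
At $(c_k,c_{k+1})$, the moves of $y$ are $b_k^2$, $a_{k+1}^2$, and the vertices of $\{c_{k+1},h_{k+1}\}\cup L(c_{k+1})$. The vertices in this last set are targets of $a_k^2$. Hence row $a_k^2$ has entry at least $\alpha_k$ in every column except $a_{k+1}^2$, where its entry is at least $0$ by Lemma~\ref{lmm:shelter}(b). No column has $m_k$ as a target. By Lemma~\ref{lmm:exit}, row $m_k$ is therefore nonnegative, with entry at least $1$ in column $a_{k+1}^2$. Mixing rows $a_k^2$ and $m_k$ in the ratio $1:\alpha_k$ guarantees $\alpha_k/(1+\alpha_k)$.

Conversely, column $b_k^2$ has entry $\alpha_k$ in row $a_k^2$ and is nonpositive elsewhere, by Lemma~\ref{lmm:escape}(b). Column $a_{k+1}^2$ has entry at most $1$ in row $m_k$ and is nonpositive elsewhere, by Lemma~\ref{lmm:shelter}(b) and (F2). Mixing these columns in the ratio $1:\alpha_k$ concedes at most $\alpha_k/(1+\alpha_k)$. This proves the first equation.

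By (F2), $c_k$ does not cover the sheltered neighbor $a_{k+3}^2$ of $c_{k+3}$. So $W(c_k,c_{k+3})\le0$ by Lemma~\ref{lmm:shelter}(c). Exchanging $k$ and $k+3$ proves the second equation.

\paragraph{The hubs}
By~\eqref{eq:ring}, the submatrix at $(p,q)$ with rows $c_0,c_2,c_4$ and columns $c_1,c_3,c_5$ is
\[
\begin{pmatrix}A_0&0&-A_1\\-A_1&A_0&0\\0&-A_1&A_0\end{pmatrix}.
\]
Each of its rows and columns has average $(A_0-A_1)/3\in[-\kappa,\kappa]$. The other moves of $y$ are $q$ and the vertices of $L(q)$, and they are targets of each of $c_0,c_2,c_4$. So the uniform mixture of these three rows guarantees $(A_0-A_1)/3$ against every move. The same argument applies to $y$, and hence
\[
W(p,q)=\delta(A_0-A_1)/3 .
\]
Since $A_k$ is strictly increasing in $\alpha_k$, this proves (b).
\end{proof}

\subsection{Static equilibria}
Call a position \textbf{static} for $\delta$ if, starting from it, some Nash equilibrium keeps both players in place forever with probability $1$.

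\begin{prop}\label{prop:static}
Given $\Gamma$, $s_0$ and $s_1$, one can construct in polynomial time a strongly connected oriented graph of girth $5$ and a position that is static for $\delta$ if and only if $v_{s_0}(\delta^6)\le v_{s_1}(\delta^6)$.
\end{prop}
\begin{proof}
Repeat the construction, but omit Step~3 for odd $k$ and do not declare $c_1,c_3,c_5$ to be guards. The lemmas of Sections~\ref{sec:construction} and~\ref{sec:threats} hold with the same proofs. So do~\eqref{eq:ring} and the bound $W(p,q)\ge\delta(A_0-A_1)/3$. We use the position $(d_p,q)$.

If $A_0>A_1$, then $x$ gains by moving to $p$ while $y$ stays. So the position is not static.

Suppose that $A_0\le A_1$. For odd $k$, no $u\in\{p\}\cup L(p)$ is adjacent to $c_k$ or covers $a_k^2$, so $W(u,c_k)\le0$. The uniform mixture of $c_1,c_3,c_5$ then shows that $W(p,q)\le0$.

If $u\in N[d_p]\setminus\{p\}$, then $N[u]$ consists of vertices of $\{p,d_p\}\cup C(p)$, joints and padding. None of them is a parent of $d_q$. The only guards among them are agents of $p$, whose targets are not adjacent to exits of $d_q$, by (F3). Lemma~\ref{lmm:exit} and~\eqref{eq:step} give $W(u,q)\le0$.

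Finally, every $w\in N[q]$ is exposed and does not have $d_p$ as a target. So $W(d_p,w)\ge0$ by Lemma~\ref{lmm:exit}. It follows that staying is optimal for both players in the matrix game at $(d_p,q)$. Optimal play at all other positions completes this to an equilibrium.
\end{proof}

\section{Dependence on the discount factor}\label{sec:discount}
From now on it suffices to design reachability games. A state whose only successor is itself has value $0$. A state with matrix $\left(\begin{smallmatrix}s&s'\\s'&s\end{smallmatrix}\right)$ has value $\lambda(v_s+v_{s'})/2$, so it acts as a fair coin.

More generally, let $t_1,\dots,t_m$ be states, and let $\pi_1,\dots,\pi_m\ge0$ be multiples of $2^{-\ell}$ with sum at most $1$. A binary tree of coins of depth $\ell$ gives a state of value $\lambda^\ell\sum_i\pi_iv_{t_i}$, where unused leaves are states of value $0$. We call it a \textbf{lottery of depth} $\ell$. If the leaves are sorted and identical subtrees are merged, it has at most $2m+1$ states on each level.

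\begin{lmm}\label{lmm:circuit}
Let $f(\lambda)$ be computed by a circuit with inputs $1,\lambda$ and gates $+,-,\times,\max$. One can construct in polynomial time a reachability game with states $s_0,s_1$ such that $\sgn(v_{s_0}(\lambda)-v_{s_1}(\lambda))=\sgn f(\lambda)$ for all $\lambda\in(0,1)$.
\end{lmm}
\begin{proof}
Say that states $s^+,s^-$ \emph{represent} a function $\xi:(0,1)\to[-1,1]$ at depth $d$ if
\[
v_{s^\pm}(\lambda)=\lambda^d\bigl(1+\lambda\pm\xi(\lambda)\bigr)/4 .
\]
Lotteries of depth $2$ over $\top$ and a state of value $\lambda$ represent $0$, $1$ and $\lambda$. States with a single successor increase the depth by one, so depths can always be made equal.

Suppose that $\xi$ and $\zeta$ are represented. Exchanging $s^+$ and $s^-$ represents $-\xi$, and coins represent $(\xi+\zeta)/2$. A one-column matrix on the two $+$ states and a one-row matrix on the two $-$ states represent $\max(\xi,\zeta)$. For products, consider the matrix with rows $\sigma=\pm1$, columns $\sigma'=\pm1$ and entries
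\[
\frac{\sigma\sigma'+\sigma\xi-\sigma'\zeta+0}{4}=\frac{(\sigma-\zeta)(\sigma'+\xi)+\xi\zeta}{4}.
\]
Each entry is an average of four represented functions. The row player can give $\sigma$ mean $\zeta$, and the column player can give $\sigma'$ mean $-\xi$. So the matrix has value $\xi\zeta/4$. A state whose successors are the $+$ states of the entries is therefore a $+$ state for $\xi\zeta/4$. Replacing $\xi$ by $-\xi$ gives the $-$ state.

By induction, every gate computes a quotient $\xi/\zeta$ of represented functions with $\zeta>0$. Indeed,
\[
\frac{\xi}{\zeta}\pm\frac{\xi'}{\zeta'}=\frac{(\xi\zeta'\pm\xi'\zeta)/8}{\zeta\zeta'/8},\qquad
\frac{\xi}{\zeta}\cdot\frac{\xi'}{\zeta'}=\frac{\xi\xi'/4}{\zeta\zeta'/4},\qquad
\max\Bigl(\frac{\xi}{\zeta},\frac{\xi'}{\zeta'}\Bigr)=\frac{\max(\xi\zeta'/4,\xi'\zeta/4)}{\zeta\zeta'/4}.
\]
Each gate uses a bounded number of operations and raises the largest depth by a constant, so the game has polynomial size. Let $s_0,s_1$ be the states $s^+,s^-$ of the numerator of the output.
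\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Clearly (2) implies (1). Assume (1). The solution of~\eqref{eq:shapley} is continuous in $\delta$, so $U_+$ and $U_-$ are open. They are defined by first-order formulas over the reals with integer coefficients. By the Tarski--Seidenberg theorem, they are Boolean combinations of sets $\{\delta:Q(\delta)>0\}$ with $Q\in\Z[\delta]$. This gives (3).

Assume (3). For a real algebraic number $\theta$, choose rationals $r_1<\theta<r_2$ and an integer polynomial $Q$ with the sign of $\lambda-\theta$ on $[r_1,r_2]$. A suitable multiple of the minimal polynomial of $\theta$ will do. Then
\[
f_\theta(\lambda)=\max\bigl(\lambda-r_2,\ \min(\lambda-r_1,Q(\lambda))\bigr)
\]
has the sign of $\lambda-\theta$ everywhere. After clearing denominators, it is computed by a circuit as in Lemma~\ref{lmm:circuit}.

The function $\min(f_\theta,-f_{\theta'})$ is positive exactly on $(\theta,\theta')$. Taking maxima of such functions, we get circuits $f_\pm$ that are positive exactly on $\{\delta^6:\delta\in U_\pm\}$. For an empty set we use the constant $0$. Now apply Lemma~\ref{lmm:circuit} to $\max(f_+,0)-\max(f_-,0)$, and then apply Theorem~\ref{thm:main}(b). This gives (2).
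\end{proof}

\begin{cor}\label{cor:osc}
For every $m\ge2$ there are strongly connected graphs of girth $5$ with $m^{O(1)}$ vertices that contain, respectively,
\begin{enumerate}
\item a position whose value changes sign $2^m$ times as $\delta$ runs through $(0,1)$;
\item a position whose value is negative for all $\delta\le1-2^{-2^m}$ and positive for all $\delta$ close enough to $1$.
\end{enumerate}
\end{cor}
\begin{proof}
Apply $z\mapsto2z^2-1$ to $2\lambda-1$ a total of $m$ times. The result is a shifted Chebyshev polynomial with $2^m$ simple roots in $(0,1)$. For the second item, compute $1-2^{2^m}(1-\lambda)$ by repeated squaring. In both cases use Lemma~\ref{lmm:circuit} and Theorem~\ref{thm:main}(b).
\end{proof}

\section{Computing winning positions}\label{sec:comp}
A general Shapley game has chance moves and an arbitrary rational discount factor, while lotteries only provide dyadic weights multiplied by powers of $\lambda$. The following lemma removes this mismatch without any approximation. Its proof is in Appendix~\ref{app:shapley}.

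\begin{lmm}\label{lmm:reduction}
From an instance of \textsc{Shapley} one can compute in polynomial time a reachability game, states $s_0,s_1$ and a rational $\delta\in(0,1)$ such that the answer is yes if and only if $v_{s_0}(\delta^6)>v_{s_1}(\delta^6)$.
\end{lmm}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
An edge-dominance game on $n$ vertices is a Shapley game with $n^2$ states, so \textsc{Winner} reduces to \textsc{Shapley}. Lemma~\ref{lmm:reduction} and Theorem~\ref{thm:main}(b) give the converse, with strongly connected graphs of girth $5$.

An instance of \textsc{PosSLP} is a circuit that does not read $\lambda$. Lemma~\ref{lmm:circuit} and Theorem~\ref{thm:main}(b) turn it into a position whose value has the sign of its output for every $\delta$.
\end{proof}

\begin{cor}\label{cor:static}
On strongly connected graphs of girth $5$, deciding that a given position is not static is \textsc{Shapley}-hard when $\delta$ is part of the input, and \textsc{PosSLP}-hard for each fixed $\delta$. The set of $\delta$ for which a position is static can be the complement in $(0,1)$ of any finite union of open intervals with algebraic endpoints, for example $\{1/\sqrt2\}$.
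\end{cor}
\begin{proof}
Use Proposition~\ref{prop:static} in place of Theorem~\ref{thm:main}(b) in the proofs of Theorems~\ref{thm:signs} and~\ref{thm:complexity}.
\end{proof}

Our graphs are not planar, and we have not controlled the orientations of their $5$-cycles. This leaves the following question.

\begin{ques}
Does Theorem~\ref{thm:signs} hold for planar graphs? For which of the four unbalanced cycles of~\cite{AOR} does it hold in triangle-free graphs that exclude the other three?
\end{ques}

\appendix
\section{Proofs for the construction}\label{app:construction}

\begin{proof}[Proof of Lemma~\ref{lmm:separation}]
Give $a_s$, $b_s$ and the hubs \emph{phase} $0$, and give $a_e^\ell$ and $b_e^\ell$ phase $\ell$, all modulo $6$. Adjacent skeleton vertices differ in phase by one. The phase of an element of $P(a')$ is one or two less than that of $a'$, with three kinds of exceptions:
\begin{itemize}
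\item a hub in $P(a_k^3)$;
\item the vertex $b_\omega\in P(a_\omega)$;
\item the vertices $b_{(s,i',j)}^2\in P(a_{(s,i,j)}^2)$ with $i'\ne i$.
\end{itemize}
We must show that $P(u)$ misses $N_Y[b']$ and that $b'\notin P(u')$. The first kind of exception is harmless, because $b'\notin O$ and so $N_Y[b']$ contains no hub. The second is harmless because $b'\ne b_\omega$ and $u\ne a_\omega$. Indeed $a\ne a_\omega$, and $a_\omega$ is the legal move from each of its neighbors in $X$.

Let $\phi$ be the phase of $a$. Then $b'$ has phase $\phi+1$, and the phases in $N_Y[b']$ lie in $\{\phi,\phi+1,\phi+2\}$.

Suppose first that $u$ has phase $\phi-1$ or $\phi$. The non-exceptional elements of $P(u)$ have phases in $\{\phi-3,\phi-2,\phi-1\}$, so they miss $N_Y[b']$. Those of $P(u')$ have phases in $\{\phi-4,\dots,\phi\}$, so they differ from $b'$. It remains to consider the third kind of exception. If $u=a_e^2$ with $e=(s,i,j)$, then $b'\in\{b_e^3,b_e^4\}$, and $N_Y[b']$ consists of inner vertices of corridor $e$, which are not exceptional for $u$. If $u'=a_{(s,i,j)}^2$ and $b'=b_{(s,i',j)}^2$ with $i'\ne i$, then $a=a_{s,i'}$. This is impossible, since this vertex is at distance $3$ from $u'$ in the skeleton.

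Suppose now that $u$ has phase $\phi+1$. Since $u$ is illegal, we must have $a=a_{s,i}$, $b'=b_{(s,i,j)}^2$ and $u=a_{(s,i,j')}^2$ with $j'\ne j$. Then $P(u)\subseteq N_Y[b_{s,j'}]$, which is disjoint from $N_Y[b']$. Moreover, either $u'=a$, and $P(u')$ only contains vertices of phases $0$ and $5$, or $u'\in\{u,a_{(s,i,j')}^3\}$, and $P(u')\subseteq N_Y[b_{s,j'}]$. In both cases $b'\notin P(u')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:girth}]
Every $b\in Y$ belongs to some set $P(a)$, so there is a link to $b$ from an agent. There is also a link from $b$ to $o_b$. Every vertex of $L$ has a sheltered parent, and its child is sheltered or lies in $Y$. Strong connectivity now follows from Lemma~\ref{lmm:shelter}(a).

The links from an agent of $b$ to $b$ and to $d_b$ form a $5$-cycle with the edge $b\to d_b$. By Lemma~\ref{lmm:shelter}(a), it remains to show that $H$ has no shorter cycle.

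Without its corridors the skeleton is a forest, so it has no cycle of length less than $5$. After that we only add isolated vertices, pendant vertices, and paths of length $2$ with a new midpoint. It suffices to show that the ends of each such path are at distance at least $3$ when it is added.

\emph{Step 1.} The neighbors of an agent are its owner and the midpoints of its earlier links. These links end at other vertices of $Y$. The owner has no neighbor in $Y$, because the vertices $a_k^2$ own no agents. The vertex $o_b$ is isolated. The neighbors of $a_{k+1}^2$ are $c_{k+1}$ and $a_{k+1}^3$, and neither lies in $N[c_k]$.

\emph{Steps 2 and 4.} Let $\rho$ be an agent of $b$ that is not adjacent to $m\in L(b)$. It is not adjacent to $b$, to the exits of $m$, or to the midpoints of links to $m$ from other agents. So a common neighbor of $\rho$ and $m$ would be the far end of $m$. The neighbors of $\rho$ are its owner, vertices of $L$, and midpoints added while equipping $b$. But the far end of $m$ owns no agent, is not in $L$, and existed before $b$ was equipped.

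\emph{Step 3.} The ends are $c_k$ and some $w\in C(N_Y[h_{k+1}])$. The vertex $w$ is not adjacent to $Y$ or to $a_k^2$, so a common neighbor would lie in $L(c_k)$. Since $c_k$ is not yet equipped, $w$ would be the far end of this neighbor. The far ends from Step~1 lie in $C(N_Y[c_k])\cup\{a_{k+1}^2\}$, which does not contain $w$ by~\eqref{eq:disjoint}. Step~3 links $c_k$ to $w$ only once.

\emph{Step 5.} Let $(g,w)$ be a pair such that $g$ does not cover $w$. By (F4), $g\ne w$. If their distance is at most $2$, then $N[g]$ contains a neighbor of $w$, which must be a child of $w$. By (F1) and (F2), $w$ is some $a_k^2$ or lies in $C(Y)$. Step~5 gives $w$ no new children, and we check each kind of $w$.
\begin{itemize}
\item The vertex $o_b$ has no child.
\item The only child of $a_k^2$ is $c_k$. It is exposed and has no non-exposed neighbor other than $a_k^2$.
\item The children of an agent $w$ are the midpoints of its links. They are not guards, and they are adjacent to no guard of rank at most $3$ other than $w$.
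\item Suppose that $w$ was added when $b$ was equipped. Its only child is some $m\in L(b)$, and by (F1), $g$ must be the far end of $m$. By (F4), the target of $g$ that is adjacent to $w$ is not $m$. By (F3), this target lies in some $L(c_k)$ with $b=h_{k+1}$. But then $g$ is an agent of a vertex in $N_Y[h_{k+1}]$, so it has no target in $L(c_k)$.
\end{itemize}
In every case $N[g]$ contains no child of $w$, so the distance is at least $3$.
\end{proof}

\section{Proof of the reduction from Shapley games}\label{app:shapley}

\begin{proof}[Proof of Lemma~\ref{lmm:reduction}]
Let the given game have rewards $g(s,i,j)$, transition probabilities $\pi(t\mid s,i,j)$ and discount factor $\beta\in(0,1)$. Its values are the unique solution of
\[
u_s=\val\Bigl(g(s,i,j)+\beta\sum_t\pi(t\mid s,i,j)\,u_t\Bigr)_{i,j},
\]
and the question is whether $u_{s_0}>\theta$. Add an absorbing state $s_1$ with reward $(1-\beta)\theta$. The question becomes whether $u_{s_0}>u_{s_1}$. This is invariant under increasing affine changes of the rewards, so we may assume $0\le g\le1$. Then $0\le u_s\le1/(1-\beta)$.

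\emph{Parameters.} Let $Q$ be a common denominator of all rewards and probabilities, and let $\ell$ be least such that $\varepsilon:=4Q2^{-\ell}\le(1-\beta)/2$. Let $\mu\ge0$ be the largest multiple of $\varepsilon/4$ strictly below $\beta$. Put
\[
\delta=1-\frac{\varepsilon}{48(\ell+3)},\qquad\lambda=\delta^6 .
\]
Bernoulli's inequality gives $\lambda^{\ell+3}\ge1-\varepsilon/8$. Hence
\[
\lambda^{\ell+1}\mu<\beta<(1-\varepsilon/8)(\beta+\varepsilon/4)\le\lambda^{\ell+1}(\mu+\varepsilon\lambda^2/2).
\]
So there is a rational $\gamma\in(0,1)$, of polynomial bit length, with
\begin{equation}\label{eq:gamma}
\lambda^{\ell+1}(\mu+\varepsilon\lambda^2\gamma/2)=\beta .
\end{equation}
Write $\gamma=n_2/(n_1+n_2)$ with positive integers $n_1,n_2$. Take two lotteries of equal polynomial depth that give $\top$ weights proportional to $n_1$ and $n_2$. Their values $A,B>0$ satisfy $B/(A+B)=\gamma$.

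For $0\le z\le B$ we have
\begin{equation}\label{eq:linear}
\val\begin{pmatrix}z+A&z\\0&B\end{pmatrix}=\gamma(z+A).
\end{equation}
To see this, play the first row with probability $\gamma$ and the first column with probability $(B-z)/(A+B)$.

\emph{The game.} For every state $t$ of the Shapley game, create states $t$ and $t^*$. Using lotteries of depth $1$, give $t^*$ a $2\times2$ matrix of successors with values
\[
\frac{\lambda}{2}\begin{pmatrix}v_t+A&v_t\\0&B\end{pmatrix}.
\]
The successor of $s$ under $(i,j)$ is a lottery of depth $\ell$. It gives weight $\mu\,\pi(t\mid s,i,j)$ to each $t$, weight $\varepsilon\,\pi(t\mid s,i,j)$ to each $t^*$, and weight $\varepsilon\,g(s,i,j)$ to the state of value $B$. These weights are multiples of $2^{-\ell}$, and their sum is at most $\mu+2\varepsilon<1$.

\emph{The values.} Put $E=\lambda^{\ell+3}\varepsilon\gamma A/2$. Eliminate the auxiliary states from~\eqref{eq:reach}. By~\eqref{eq:gamma} and~\eqref{eq:linear}, on vectors with all $v_t\in[0,B]$ the resulting equations are
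\[
v_s=\val\Bigl(\lambda^{\ell+1}\varepsilon B\,g(s,i,j)+E+\beta\sum_t\pi(t\mid s,i,j)\,v_t\Bigr)_{i,j}.
\]
They are solved by
\[
v_s=\lambda^{\ell+1}\varepsilon B\,u_s+\frac{E}{1-\beta}.
\]
Since $\gamma A\le B$, this vector satisfies $0\le v_s\le\tfrac32\varepsilon B/(1-\beta)<B$. By uniqueness in~\eqref{eq:reach}, it is the vector of values. Therefore $v_{s_0}(\delta^6)>v_{s_1}(\delta^6)$ if and only if $u_{s_0}>u_{s_1}$.
\end{proof}

\end{document}
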